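# Task Generalization and the Order of the Chain of Thought: How Few Tasks Suffice When Steps Commute?

Claude

*Autonomous unpublished manuscript*

## Abstract

With chain-of-thought (CoT) supervision, $O(d\log d)$ random training tasks suffice to generalize to an unseen parity of $k$ out of $d$ bits. The steps of this chain commute, so each task can be written in $k!$ ways. Which order needs the fewest training tasks? We answer this question in the autoregressive compositional framework of Abedsoltan et al. (2025), where subtasks are learned position by position. For $k\le d/2$, a random order needs $d\ln k$ tasks and the increasing order needs $\Theta(d\ln k/\sqrt k)$. The best order needs $\Theta((d/k)\ln^2k)$, which is $\Theta(\log^2 d)$ at $k=d/2$. For $k=o(d)$ we find the exact optimal learning curve: with $c\,(d/k)\ln^2k$ tasks, the best success probability tends to $0$ for $c\le1/2$, to $\sqrt{2c-1}/c$ for $1/2\le c\le1$, and to $1$ for $c\ge1$. The construction extends to adversarially selected training tasks.

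## 1 Introduction

A model trained on a few tasks can solve many others by recombining their steps. Abedsoltan et al. (2025) formalize this through AutoRegressive Compositional (ARC) classes. Their main example is sparse parity. A task is a set $S\subseteq[d]$ of $k$ secret indices, listed as $\theta_1,\dots,\theta_k$, and its chain of thought is
$$y_0=0,\qquad y_t=y_{t-1}\oplus x_{\theta_t}\quad(t=1,\dots,k).$$
Their theorem, which treats the $\theta_t$ as independent and uniform, shows that $d\ln(100kd)$ training tasks suffice.

One of their experiments shows what has to be learned. When tasks with $\theta_2=5$ are withheld, a Transformer scores 45.6% on them, although it has seen index 5 at other positions. When tasks containing both 4 and 6 are withheld, it scores 96.2%. As in their theory, the unit of learning is a *(position, index) pair*.

These pairs are chosen by whoever writes the chain. Since XOR is commutative, every listing of $S$ gives the same answer, with the same kind of step and the same length. This suggests a question:

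*In what order should the chain of thought be written so that the fewest training tasks are needed?*

| Order | Tasks needed for a random test task | At $k=d/2$ |
|---|---|---|
| Uniformly random | $d\ln k$ | $\Theta(d\log d)$ |
| Increasing | $W\sqrt{d(d-k)/k}\,\ln k$, with $W$ random | $\Theta(\sqrt d\log d)$ |
| Best possible | $\Theta((d/k)\ln^2k)$ | $\Theta(\log^2d)$ |

The contributions are as follows.

- We determine the task complexity of the best order, with a lower bound against every ordering rule. For $k=o(d)$ we obtain the entire limiting learning curve (Section 3.3).
- We show that the increasing order has no sharp threshold. Its learning curve is governed by a Brownian bridge (Section 3.4).
- We give one efficient randomized rule that works for arbitrary training sets. It only requires each index of the test task to occur in $O(\log^2k)$ training tasks (Section 4).

## 2 Related Works

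### 2.1 Composition, Coverage and Order

The closest work is Abedsoltan et al. (2025), where the order is predetermined. Ramesh et al. (2024) and Pruthi et al. (2026) also find experimentally that step-by-step models degrade when modules appear at unfamiliar positions. Sato et al. (2025) search empirically for an output order that makes a single task easier to train. Joshi et al. (2026) study learning from heterogeneous chains, including one parity written in many orders. Hanneke et al. (2026) bound the number of CoT examples needed to learn one generator.

Here the resource is the number of *tasks*. We know of no earlier result that optimizes it over orders.

### 2.2 Hashing and Sparse Matching

Our construction gives each index a few random positions, as in multiple-choice cuckoo hashing (Fotakis et al., 2005). Guaranteeing a minimum degree on both sides of the resulting graph follows Walkup (1980). Using expanders to meet variable demands is standard in process flexibility (Chen et al., 2015). In these works the designer chooses the graph. In our problem, the graph available at test time is a union of independent samples of the matching itself. This causes the second logarithm and the shape of the learning curve.

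Our lower bound conditions on a small random set of coordinates, an idea known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). We prove the form that we need.

## 3 Theoretical Framework for Ordering the Chain of Thought

### 3.1 Preliminaries and Notations

Write $[k]=\{1,\dots,k\}$, $p=k/d$ and $L=\ln k$. Limits are taken as $k\to\infty$ along an arbitrary sequence $d=d(k)\ge2k$, and "whp" means with probability tending to one. We identify a listing $\theta$ of $S$ with its set of pairs $\{(t,\theta_t):t\in[k]\}$. This is a perfect matching between $[k]$ and $S$.

### 3.2 Ordering Rules and Task Generalization

**Definition 3.1 (Ordering rule).** An ordering rule $\pi$ assigns to each $k$-set $S\subseteq[d]$ a distribution over its listings. Let the test set $S_0$ and the training sets $S_1,\dots,S_n$ be independent and uniform, and draw their listings $\theta^0,\dots,\theta^n$ independently using $\pi$. The test task is *covered* if $\theta^0\subseteq\theta^1\cup\dots\cup\theta^n$. Put
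$$\mathrm{Cov}_n(\pi)=\Pr[\text{the test task is covered}],\qquad \mathrm{Cov}_n^*=\sup_\pi\mathrm{Cov}_n(\pi).$$

All demonstrations of a task use its one listing. The rule may depend on $d,k,n$, but it sees only the task being written.

The learner of Abedsoltan et al. chooses step $t$ from the subtasks it saw at step $t$, so it can recover only covered tasks. Under the ARC assumption alone, other learners do no better. To state this, call a class an *XOR chain* if its subtasks are
$$y_t=y_{t-1}\oplus g_{t,i}(x),\qquad (t,i)\in[k]\times[d].$$
Here $x$ is uniform on a finite set $\mathcal X$, and the unknown Boolean functions satisfy $\Pr[g_{t,i}(x)\ne g_{t,i'}(x)]\ge1/3$ for $i\ne i'$. These classes satisfy the identifiability assumption of Abedsoltan et al. Parity is the case $g_{t,i}(x)=x_i$.

**Proposition 3.2.** *Give the learner the complete input-to-chain table of each training task, and $\ell$ random demonstrations of the test task. For every rule $\pi$:*

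*(a) Some learner recovers the test task, on every XOR chain, with probability at least $\mathrm{Cov}_n(\pi)-nk(2/3)^\ell$.*

*(b) For every $\varepsilon>0$ and sufficiently large $\mathcal X$, every learner has an XOR chain on which its final answer to a fresh input is wrong with probability at least $\frac12(1-\mathrm{Cov}_n(\pi))-\varepsilon$.*

Our lower bounds are statements about coverage. They do not apply to a learner told in advance that different positions share the same subtasks.

### 3.3 Main Result: The Optimal Order

**Theorem 3.3 (Optimal task complexity).**

*(a) If $n\le\frac16\frac dk\ln^2k$, then $\mathrm{Cov}_n^*\to0$. If $n\ge21\frac dk\ln^2k$, then $\mathrm{Cov}_n^*\to1$.*

*(b) If $k=o(d)$ and $n\sim c\,\frac dk\ln^2k$ for a constant $c>0$, then*
$$\mathrm{Cov}_n^*\longrightarrow\begin{cases}0,&c\le\frac12,\\[2pt] \dfrac{\sqrt{2c-1}}{c},&\frac12\le c\le1,\\[6pt] 1,&c\ge1.\end{cases}$$

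Merely seeing every index of the test task at some position takes about $(d/k)\ln k$ tasks. Learning each position separately therefore costs an extra factor of order $\ln k$ under the best order, compared with $k$ under a random one.

The proof is in Appendices A.2, A.3 and B. Informally, the curve arises as follows. Give each position a ranked list of indices, and measure depth in the list in units of $(d/k)\ln k$. About $k^{1-u}$ positions must go to depth $u$ to find an index of the test set. A pair at that depth must therefore appear $(1-u)\ln k$ times in training, in expectation. This costs $c=\int_0^1(1-u)\,du=\frac12$.

However, a task that is itself covered must spend nearly all its steps on pairs expected to appear $\ln k$ times. Raising the pairs of depth at most $\beta$ to that level gives
$$c=\beta+\tfrac12(1-\beta)^2,$$
and the share of covered tasks is $\beta/c=\sqrt{2c-1}/c$. Thus, for $\frac12<c<1$, the optimal rule gives up on some tasks. It writes them in unusual orders, and they supply the rare pairs that the other tasks need.

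**Remark 3.4.** Deterministic rules attain the same limits. Draw one listing for every set in advance. The sets $S_0,\dots,S_n$ are distinct whp, so this changes the average coverage probability by $o(1)$.

### 3.4 Example: Random and Increasing Orders

The parity examples of Abedsoltan et al. are written in increasing order. The next theorem treats this order and the uniformly random one. For a standard Brownian bridge $B$, define
$$W=\sup_{0<s<1}\sqrt{2\pi s(1-s)}\,\exp\!\Big(\frac{B_s^2}{2s(1-s)}\Big).$$

**Theorem 3.5.** *Fix $c>0$.*

*(a) For the uniformly random order and $n\sim c\,d\ln k$, the coverage probability tends to $0$ if $c<1$ and to $1$ if $c>1$.*

*(b) For the increasing order and $n\sim c\sqrt{d(d-k)/k}\,\ln k$,*
$$\Pr[W<c]\le\liminf\mathrm{Cov}_n\le\limsup\mathrm{Cov}_n\le\Pr[W\le c].$$

By the law of the iterated logarithm, $W$ is finite almost surely. It is unbounded and has infinite mean, because $W\ge\sqrt{\pi/2}\,e^{2B_{1/2}^2}$. Hence no constant $c$ gives success whp in (b).

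## 4 Beyond i.i.d. Sampling and Parity Functions

### 4.1 Arbitrary Training Sets

The failure on $\theta_2=5$ came from a selection of tasks that kept a common index away from one position. A randomized order protects against selections fixed in advance.

**Theorem 4.1.** *There is a random ordering rule, whose law depends only on $d$ and $k$, with the following property. Let $S_0,\dots,S_n$ be any $k$-sets fixed before the rule is drawn. If each index of $S_0$ belongs to at least $20\ln^2k$ of the sets $S_1,\dots,S_n$, then the test task is covered whp, uniformly over these sets. The rule stores one permutation of $[k]$ per index, and produces a listing in time polynomial in $k$.*

In particular, $21(d/k)\ln^2k$ uniform training tasks suffice for each fixed test task.

Covering all tasks *simultaneously* is a different problem. It needs $n\ge d-k+1$ under any rule, since the indices seen at position 1 must meet every $k$-set. Under the increasing order, even the single task $\{1,\dots,k\}$ needs $\Omega\big(\binom dk\big)$ uniform training tasks, since no other task uses the pair $(k,k)$.

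### 4.2 Other Commuting Steps

Theorems 3.3, 3.5 and 4.1 use no property of XOR. They describe coverage whenever a task applies $k$ distinct operations from a library of $d$ pairwise commuting ones. Examples include sums of selected coordinates, conjunctions, and successive filters on a table.

## 5 Conclusions

The order of commuting steps can change the number of training tasks from $d\log d$ to $\log^2d$, without changing the answers or the length of the chain. We determined the optimal rate for all $k\le d/2$ with $k\to\infty$, and the exact learning curve when $k=o(d)$. The exact curve for constant $k/d$ remains open.

The results are asymptotic, and we ran no experiments. They suggest a test: a Transformer that learns steps position by position should, for large $k$, generalize from far fewer tasks when its chains follow Theorem 4.1.

## Appendix A. Proofs in Section 3

**Notations.** A pair is *missing* if it lies in no training listing. Implied constants may depend on fixed parameters such as $c,\varepsilon,\eta$, but never on $k$, $d$ or the rule.

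### A.1 Proof of Proposition 3.2

(a) The tables reveal each function $g_{t,\theta_t^j}=y_t\oplus y_{t-1}$. At position $t$, choose one of these that agrees with the demonstrations. If the test task is covered, the right function is available at every position. Each of the at most $nk$ wrong candidates survives with probability at most $(2/3)^\ell$.

(b) Take all the values $g_{t,i}(x)$ to be independent fair bits. As $|\mathcal X|\to\infty$, with probability tending to one they form an XOR chain and the query differs from all $\ell$ demonstration inputs. Suppose the query is new and a pair $(t,i)\in\theta^0$ is missing. The value of $g_{t,i}$ at the query is then independent of the learner's data and of the other terms in the answer, so the learner errs with probability $1/2$. Averaging over $g$ gives the claim. ∎

### A.2 Proof of Theorem 3.3: No Rule Does Better

Let $\lambda=-\ln(1-p)$ and $M=kL/\lambda$. Note that $p\le\lambda\le(2\ln2)p$. We first show that every listing of a random set uses many pairs outside any fixed sparse graph.

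**Lemma A.1.** *Fix $a,\varepsilon>0$ with $a+\varepsilon<1$. Let $H\subseteq[k]\times[d]$ satisfy $|H|\le(1-a-\varepsilon)M$, and let $S$ be a uniform $k$-set. Then whp, uniformly in $H$, every listing of $S$ has at least $k^{a+\varepsilon/3}$ pairs outside $H$.*

*Proof.* Put $\Delta=(1-a-\varepsilon/2)L/\lambda$. Let $V$ be the set of positions of degree at most $\Delta$ in $H$. Markov's inequality gives $|V|\ge\varepsilon k/2$.

Let $S'$ contain each index independently with probability $p'=p(1+k^{-1/3})$, coupled so that $S\subseteq S'$ whp. For large $k$,
$$p'\le\tfrac23,\qquad p'\Delta\le2L,\qquad(1-p')^\Delta=k^{-1+a+\varepsilon/2+o(1)}.$$

We reveal membership in $S'$ one index at a time. Each $t\in V$ carries a weight $\mu_t$, initially $1$. When a neighbor of $t$ is revealed, set $\mu_t$ to zero if that neighbor is in $S'$, and divide $\mu_t$ by $1-p'$ otherwise. Each $\mu_t$ is a martingale, and so is $Y=\sum_{t\in V}\mu_t$.

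Let $\omega_i$ be the current total weight of the neighbors of $i$ in $V$. At each step, reveal the first unrevealed index with $\omega_i\le|V|/L^2$. Stop when there is none.

The increment of $Y$ at such a step has conditional variance
$$\frac{p'}{1-p'}\,\omega_i^2\le\frac{3p'|V|}{L^2}\,\omega_i.$$
The expected sum of $\omega_i$ over all steps is at most $\Delta|V|$. Indeed, each position contributes at most $\Delta$ times, and each contribution has mean at most $1$ by optional stopping. The final value of $Y$ therefore has variance at most $6|V|^2/L$, and whp it lies in $[|V|/2,\,2|V|]$.

Assume that it does. Since $\mu_t\le(1-p')^{-\Delta}$, at least $k^{a+\varepsilon/2-o(1)}$ positions have no revealed neighbor in $S'$. The unrevealed indices have $\omega_i>|V|/L^2$, while $\sum_i\omega_i\le\Delta Y$. There are thus at most $2\Delta L^2$ of them. In conditional expectation at most $4L^3$ of them lie in $S'$, so whp at most $L^4$ do. A listing can therefore fill at most $L^4$ of those positions with pairs of $H$. ∎

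Now take any rule and $n\sim cL^2/p$. Let $\mathcal C$ be the event that the test task is covered. For part (a), fix $\eta=3/4$. For part (b), fix any small $\eta>0$. Put $\kappa=-\ln(1-\eta)/\eta$, so that $1-q\ge e^{-\kappa q}$ for $0\le q\le\eta$.

**Step 1: Pinning.** Let $R\subseteq[k]$ contain each position with probability $\delta=L^{-3}$, independently of everything else. Let $\mathcal G$ be the $\sigma$-field generated by $R$ and the restrictions $\theta^0|_R,\dots,\theta^n|_R$. Given $\mathcal G$, the listings are independent, with marginals
$$q^j(e)=\Pr[e\in\theta^j\mid R,\theta^j|_R],\qquad\sum_eq^j(e)=k.$$
Define
$$X=\{e:\max_{0\le j\le n}q^j(e)>\eta\},\qquad\alpha(e)=\frac\kappa L\sum_{j=0}^nq^j(e),\qquad H_a=X\cup\{e:\alpha(e)>a\}.$$
These objects are $\mathcal G$-measurable and symmetric in the $n+1$ tasks.

We claim that $\mathbb E|X|=o(M)$. Fix $R$, and let $\xi_i=\mathbf 1[i\in S_0]$. The standard entropy bound on $\binom dk$ gives $\sum_i\mathrm{Ent}(\xi_i)\le\mathrm{Ent}(S_0)+\ln(d+1)$. By subadditivity of conditional entropy,
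$$\sum_iI(\xi_i;\theta^0|_R)\le I(S_0;\theta^0|_R)+\ln(d+1)\le(|R|+1)\ln(d+1).$$
The $i$-th term on the left is the expected binary divergence from $p$ of the posterior probability that $i\in S_0$. A posterior above $\eta$ has divergence at least $\mathrm{kl}(\eta\|p)=\Omega(\ln(1/p))$, for either choice of $\eta$. Also, $\ln(d+1)=O(L\ln(1/p))$.

Averaging over $R$, the expected number of indices with posterior above $\eta$ is $O(\delta kL)$. Only these indices lie in pairs with $q^0(e)>\eta$, and each lies in at most $1/\eta$ such pairs. Summing over tasks gives
$$\mathbb E|X|=O(n\delta kL)=O(d)=o(M).$$

**Step 2: A covered task uses few unlikely pairs.** Define $H_a'\subseteq H_a$ in the same way as $H_a$, but using only $j=1,\dots,n$. Let $Z$ count the missing pairs of $\theta^0$, and let $\mathcal A$ be the event that none of them has its position in $R$. Then $\mathcal C\subseteq\mathcal A$, $\mathcal A\in\mathcal G$, and
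$$\mathbb E[Z\mathbf 1_{\mathcal A}]=\mathbb E[Z(1-\delta)^Z]\le1/\delta.$$
On the other hand,
$$\mathbb E[Z\mid\mathcal G]=\sum_eq^0(e)\prod_{j=1}^n(1-q^j(e))\ge k^{-a}\,\mathbb E\big[|\theta^0\setminus H_a'|\,\big|\,\mathcal G\big].$$
Consequently
$$\mathbb E\big[\mathbf 1_{\mathcal C}\,|\theta^0\setminus H_a'|\big]\le k^aL^3.\tag{1}$$

The graph $H_a'$ is independent of $S_0$. Lemma A.1, (1) and Markov's inequality therefore give, for fixed $a+\varepsilon<1$,
$$\Pr\big[\mathcal C\text{ and }|H_a'|\le(1-a-\varepsilon)M\big]\to0.$$

Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. Let $\mathcal E$ be the event that $|X|\le\varepsilon M$ and that $|H_a|\ge(1-a-\varepsilon)M$ for $a=\varepsilon,2\varepsilon,\dots,1-\varepsilon$. This event is $\mathcal G$-measurable and symmetric in the tasks. We have shown that $\Pr[\mathcal C\setminus\mathcal E]\to0$.

**Step 3: Dividing the training budget.** Put $b=1-\varepsilon$ and
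$$h(a)=\frac{|\{e:\alpha(e)>a\}|}{M},\qquad m=\frac1M\sum_{\alpha(e)>b}\alpha(e),\qquad c'=\frac1M\sum_e\alpha(e)=\frac{\kappa\lambda(n+1)}{L^2}.$$
On $\mathcal E$, monotonicity gives $h(a)\ge1-a-3\varepsilon$ for all $a\in[0,b]$. Also $h(b)\le m/b$. Since $c'-m=\int_0^b(h(a)-h(b))\,da$ and the integrand is nonnegative,
$$m+\tfrac12\big(1-3\varepsilon-m/b\big)_+^2\le c'\qquad\text{on }\mathcal E.\tag{2}$$

If (2) has no solution $m\ge0$, then $\mathcal E$ is empty and $\Pr[\mathcal C]\to0$. Otherwise let $m^*$ be its largest solution. Using (1), then symmetry of the tasks, and finally $|X|\le\varepsilon M$,
$$\begin{aligned}k\Pr[\mathcal C\cap\mathcal E]&\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e\in H_b}q^0(e)\Big]+k^bL^3\\&=\frac{L}{\kappa(n+1)}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e\in H_b}\alpha(e)\Big]+o(k)\;\le\;k\,\frac{m^*+\varepsilon}{c'}+o(k).\end{aligned}\tag{3}$$

As $\varepsilon\to0$, the left side of (2) converges uniformly to $(1+m^2)/2$ for $m\le1$, and to $m$ for $m\ge1$. In particular, if $\limsup c'<1/2$, then (2) has no solution for small $\varepsilon$ and large $k$.

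In part (a), we may take $c=1/6$, because coverage increases with $n$. Then $\kappa\lambda/p\le\frac43\ln4\cdot2\ln2<2.6$, so $\limsup c'<1/2$ and $\Pr[\mathcal C]\to0$.

In part (b), $c'\to\kappa c$, and $\kappa\to1$ as $\eta\to0$. For $c<1/2$ we again get $\Pr[\mathcal C]\to0$. For $1/2\le c\le1$, letting $\varepsilon,\eta\to0$ in (2) and (3) gives $\limsup\Pr[\mathcal C]\le\sqrt{2c-1}/c$. ∎

### A.3 Proof of Theorem 3.3: A Rule Attaining the Curve

Give each index $i$ an independent uniform permutation $\rho_i$ of $[k]$. Call $\rho_i(t)$ the *rank* of the pair $(t,i)$. Fix $\varepsilon\in(0,\frac12]$ and $K=\lceil6/\varepsilon\rceil$. Take integers $r_0\le r$, both $\Theta(L)$, with $r\ge(1+\varepsilon)L-1$.

For a $k$-set $S$, let $\Gamma_S$ consist of the pairs in $[k]\times S$ of rank at most $r_0$, together with each position's $K$ lowest-ranked pairs in $[k]\times S$. Break ties by index. Call $S$ *good* if both of the following hold:

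1. Every pair of $\Gamma_S$ has rank at most $r$.
2. For any demands in $[\varepsilon,1]$ on $[k]$ and on $S$ with equal totals, some nonnegative matrix supported on $\Gamma_S$ has these row and column sums.

**Lemma A.2.** *Each fixed $S$ is good whp over the ranks. For $r_0<u\le r$, the expected number of pairs of rank $u$ in $\Gamma_S$ is at most $ke^{-u}L^{O(1)}$.*

*Proof.* A position has $\mathrm{Bin}(k,u/k)$ pairs of rank at most $u$ in $[k]\times S$. For $u\le r$, this number is below $K$ with probability at most $e^{-u}L^{O(1)}$. Taking $u=r$ and a union bound proves condition 1 whp. A position contributes at most $K$ pairs of rank $u>r_0$, and only if it has fewer than $K$ pairs of smaller rank. This proves the expectation bound.

Suppose condition 1 holds and condition 2 fails. By max-flow min-cut, there are sets $A\subseteq[k]$ and $B\subseteq S$, with no pair of $\Gamma_S$ between them, whose demands add up to more than the common total. It follows that
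$$k-|B|<|A|/\varepsilon,\qquad k-|A|<|B|/\varepsilon.$$
Let $m=\min(|A|,|B|)\ge1$. The larger set has size at least $\max(m,k-m/\varepsilon)\ge\varepsilon k/2$.

If $m\ge k/L^2$, there are $\exp(O(m\ln L))$ choices of $(A,B)$. Each has no pair of rank at most $r_0$ with probability at most
$$(1-|A|/k)^{r_0|B|}\le e^{-\varepsilon r_0m/2}.$$
The union bound over these $m$ is $o(1)$.

If $m<k/L^2$, the smaller set together with its neighborhood has $v\le2m/\varepsilon$ vertices. All degrees in $\Gamma_S$ are at least $K$, so these vertices span at least $Km\ge3v$ pairs of rank at most $r$. Choose the vertices, and then $3v$ of their (index, rank) combinations. The probability that such a configuration exists is at most
$$\sum_{1\le v\le2k/(\varepsilon L^2)}\binom{2k}{v}\binom{vr}{3v}\Big(\frac vk\Big)^{3v}\le\sum_{1\le v\le2k/(\varepsilon L^2)}\Big(O\Big(\frac{r^3v^2}{k^2}\Big)\Big)^v\le\sum_{v\ge1}\big(O(1/L)\big)^v=o(1).\qquad∎$$

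**Step 1: A rule with prescribed marginals.** Let $w$ be a probability vector on the ranks $[r]$, extended by zero. For $t\in[k]$ and $i\in S$, define
$$\Lambda_S(t)=\sum_{i'\in S}w_{\rho_{i'}(t)},\qquad P_S(t,i)=\frac{(1-\varepsilon)\,w_{\rho_i(t)}}{\max(1,\Lambda_S(t))}.$$
All row and column sums of $P_S$ are at most $1-\varepsilon$. Add a nonnegative matrix to make it doubly stochastic, choosing one supported on $\Gamma_S$ whenever possible. By Birkhoff's theorem, the result is a mixture of perfect matchings. The rule $\pi_w$ samples from this mixture. The completion is a flow problem, so it and the decomposition both take time polynomial in $k$.

The rule has two properties:
$$\Pr[(t,i)\in\theta\mid S,\rho]\ge P_S(t,i)\quad\text{for every }S\text{ and }i\in S,\tag{4}$$
$$\theta\subseteq\Gamma_S\quad\text{if }S\text{ is good and }w\text{ is supported on }[r_0].\tag{5}$$

**Step 2: Mixing two rules.** Assume $p\to0$ and $n\sim cL^2/p$ with $c>1/2$. Choose $\beta\in(0,1)$ with $(1+\beta^2)/2<c$. Set $r_0=\lceil\beta L\rceil$, $r=\lfloor(1+\varepsilon)L\rfloor$, and
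$$a_u=\begin{cases}1,&u\le r_0,\\1+2\varepsilon-u/L,&r_0<u\le r.\end{cases}$$
Let $A_1$ and $A_2$ be the sums of $a_u$ over the two ranges. Then
$$A_1/L\to\beta,\qquad A_2/L\to\tfrac12(1-\beta)^2+O(\varepsilon).$$
Normalize the two ranges separately to obtain probability vectors $w^{(1)}$ and $w^{(2)}$. Their entries are $O(1/L)$. For each task independently, use $\pi_{w^{(1)}}$ with probability $A_1/(A_1+A_2)$, and $\pi_{w^{(2)}}$ otherwise.

**Step 3: Coverage.** For either vector, $\sum_{i\in[d]}w_{\rho_i(t)}$ has mean $1/p$ and independent terms of size $O(1/L)$. By Chernoff's bound, it exceeds $(1+\varepsilon)/p$ with probability $\exp(-\Omega(L/p))=o(1/k)$. So whp this happens for no position and neither vector. Call such ranks *balanced*.

Fix balanced ranks and a pair $(t,i)$ of rank $u\le r$. For a uniform set $S$ conditioned to contain $i$, the load $\Lambda_S(t)$ has mean at most $1+\varepsilon+o(1)$. Its variance is $O(1/L)$, because the membership indicators are negatively correlated. Hence $\Lambda_S(t)\le1+2\varepsilon$ whp. By (4), a training listing contains $(t,i)$ with probability at least
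$$(1-o(1))\;p\;\frac{1-\varepsilon}{1+2\varepsilon}\cdot\frac{a_u}{A_1+A_2}.$$
For small $\varepsilon$, the choice of $\beta$ makes this at least $(1+\varepsilon)a_uL/n$. The pair is therefore missing with probability at most $k^{-(1+\varepsilon)a_u}$.

Given the ranks, the training listings are independent of $S_0$. By Lemma A.2, the expected number of missing pairs of rank at most $r$ in $\Gamma_{S_0}$, counted only when the ranks are balanced, is at most
$$kr_0\,k^{-1-\varepsilon}+\sum_{r_0<u\le r}ke^{-u}L^{O(1)}\cdot k^{-1-2\varepsilon}e^u=o(1).$$
Thus whp $S_0$ is good and no pair of $\Gamma_{S_0}$ is missing. By (5), the test task is then covered whenever it uses $\pi_{w^{(1)}}$.

Some fixed choice of ranks therefore achieves coverage probability at least $A_1/(A_1+A_2)-o(1)$. Letting $\varepsilon\to0$ gives
$$\liminf\mathrm{Cov}_n^*\ge\frac{2\beta}{1+\beta^2}.$$
Letting $\beta$ increase to $\min(1,\sqrt{2c-1})$ completes part (b). The second half of part (a) is proved in Appendix B. ∎

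### A.4 Proof of Theorem 3.5

**Lemma A.3.** *Fix $m$ pairs. Suppose a training listing contains each with probability at most $q=o(1)$, and any two with probability at most $q'$. If $m(1-q)^n\to\infty$ and $nq'\to0$, then whp one of them is missing.*

*Proof.* Two pairs with marginals $q_1,q_2$ are both missing with probability at most
$$\big((1-q_1)(1-q_2)+q'\big)^n\le(1-q_1)^n(1-q_2)^ne^{2nq'}.$$
The expected number of missing pairs diverges, so Chebyshev's inequality gives the claim. ∎

**Proof of (a).** For $c>1$, the expected number of missing test pairs is $k(1-1/d)^n\to0$. For $c<1$, apply Lemma A.3 with $m=k$, $q=1/d$ and $q'=1/(d(d-1))$. ∎

**Proof of (b).** Put $v=k(1-p)$ and $\sigma=\sqrt v/p=\sqrt{d(d-k)/k}$. Let $\varphi_s$ be the density of $N(0,s(1-s))$, so that $W=\sup_s1/\varphi_s(B_s)$. Write $\theta$ for the test listing, and set
$$q_t(i)=\Pr[\theta_t=i],\qquad z_t=(p\theta_t-t)/\sqrt v.$$

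**Step 1: Limit theorems.** With $\theta_0=0$ and $\theta_{k+1}=d+1$, the $k+1$ gaps $G_t=\theta_t-\theta_{t-1}$ are independent geometric variables of mean $1/p$, conditioned to sum to $d+1$. Let $f_m$ be the mass function of a sum of $m$ unconditioned gaps. Stirling's formula gives, uniformly in $p\le1/2$,
$$\max_jf_m(j)=O(p/\sqrt m),\qquad f_{k+1}(d+1)=\Omega(p/\sqrt k).\tag{6}$$
In particular, the law of any $\lceil(k+1)/2\rceil$ gaps has bounded density with respect to the unconditioned law. Under that law, $pG_t-1$ has mean $0$, variance $1-p$ and bounded fourth moment.

The variables $\xi_t=(pG_t-1)/\sqrt v$ are exchangeable and sum to $o(1)$. Applying the density bound to each half shows that $\sum\xi_t^2\to1$ and $\max|\xi_t|\to0$ in probability. For exchangeable variables, these three conditions imply that the partial sums converge to a Brownian bridge (Billingsley, 1968, Theorem 24.2). So the interpolated path $s\mapsto z_{sk}$ converges weakly to $B$.

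Writing $\mathrm{bin}(N,j)=\binom Njp^j(1-p)^{N-j}$, we also have
$$q_t(i)=p\,\frac{\mathrm{bin}(i-1,t-1)\,\mathrm{bin}(d-i,k-t)}{\mathrm{bin}(d,k)}.$$
Apply the de Moivre–Laplace local estimate to the three factors. With $s=t/k$ and $z=(pi-t)/\sqrt v$,
$$\sigma q_t(i)=(1+o(1))\,\varphi_s(z)\tag{7}$$
uniformly when $\min(t,k-t)\ge k^{1/10}$ and $z^2\le s(1-s)L$.

**Step 2: The ends of the chain.** Fix $Q>0$. We claim that $\sigma q_t(\theta_t)\ge Q$ for all $t$ within $\tau k$ of either end, except with a probability that vanishes as $k\to\infty$ and then $\tau\to0$. By reflection, it is enough to treat $t\le\tau k$.

For $t<k^{1/10}$ we have $\mathbb E\theta_t\le t/p$, so $\Pr[\theta_t>k^{3/10}/p]\le k^{-1/5}$. The values $i\le k^{3/10}/p$ with $q_t(i)<Q/\sigma$ have total probability $O(k^{-1/5})$. The union bound over these $t$ is $o(1)$.

For the remaining $t$, the density bound and Doob's fourth-moment inequality give
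$$\Pr\Big[\max_{t\le2^{-j}k}z_t^2>j2^{-j}/20\Big]=O(j^{-2}).$$
Sum over $j\ge\lfloor\log_2(1/\tau)\rfloor$. Except with probability $O(1/\ln(1/\tau))$, every $t\le\tau k$ satisfies $z_t^2\le\frac12s(1-s)\ln(1/s)$. Then (7) gives
$$\sigma q_t(\theta_t)\ge(1-o(1))(2\pi)^{-1/2}\tau^{-1/4},$$
which exceeds $Q$ for small $\tau$.

**Step 3: Success.** Fix $0<c_1<c$. Use Step 1 for $s\in[\tau,1-\tau]$ and Step 2 elsewhere. This gives
$$\liminf\Pr\big[\min_t\sigma q_t(\theta_t)>1/c_1\big]\ge\Pr[W<c_1].$$
For such a test listing, some pair is missing with probability at most $k^{1-c/c_1+o(1)}\to0$. Letting $c_1\uparrow c$ proves the first inequality.

**Step 4: Failure.** Fix a nondegenerate closed interval $J\subset(0,1)$ and $\varepsilon>0$. Suppose that the test path satisfies
$$|z_{sk}|<1/\varepsilon\quad\text{and}\quad c\,\varphi_s(z_{sk})<1-\varepsilon\qquad\text{for all }s\in J.\tag{8}$$
Choose $\Omega(k/L^3)$ positions with $t/k\in J$, spaced at least $L^3$ apart. By (7), the test pairs at these positions have marginals at most $q=(1-\varepsilon/2)/(c\sigma)$. By (6), two of them, $(t,i)$ and $(t',i')$ with $t<t'$, lie in the same training listing with probability
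$$\frac{f_t(i)\,f_{t'-t}(i'-i)\,f_{k+1-t'}(d+1-i')}{f_{k+1}(d+1)}=O\Big(\frac1{\sigma L^{3/2}}\Big).$$
Since $n\sim c\sigma L$, Lemma A.3 applies, and the test task is uncovered whp.

Condition (8) defines an open set of paths. Over rational $J$ and $\varepsilon$, the union of these sets is $\{W>c\}$. Applying weak convergence to finite unions gives $\liminf(1-\mathrm{Cov}_n)\ge\Pr[W>c]$. ∎

## Appendix B. Proof of Theorem 4.1

Use the rule $\pi_w$ of Appendix A.3 with $\varepsilon=1/2$, $r_0=r=\lceil2L\rceil$, and $w$ uniform on $[r]$. For each $i\in S_0$, select $m=\lceil20L^2\rceil$ training tasks containing $i$.

For a fixed set $S$ and position $t$, the variable $r\Lambda_S(t)$ is $\mathrm{Bin}(k,r/k)$. Chernoff's bound gives
$$\Pr[\Lambda_S(t)>4]\le(e^3/4^4)^r\le k^{-5}.$$
There are at most $km$ selected tasks and $k$ positions, so whp all their loads are at most $4$. By Lemma A.2, $S_0$ is also good whp. Fix ranks with both properties.

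By (5), every pair $(t,i)\in\theta^0$ has rank at most $r$. By (4), each of the $m$ tasks selected for $i$ uses this pair with probability at least $1/(8r)$. These events are independent of each other and of $\theta^0$. The probability that some test pair is missing is therefore at most
$$k\,e^{-m/(8r)}=k^{-1/4+o(1)}\to0.$$
This proves Theorem 4.1.

Finally, take $n\ge21L^2/p$ uniform training sets. A given index lies in fewer than $20L^2$ of them with probability $e^{-\Omega(L^2)}=o(1/k)$. The hypothesis of Theorem 4.1 thus holds whp for any fixed $S_0$. Averaging over $S_0$ and fixing the best ranks proves the second half of Theorem 3.3(a). ∎
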